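# ONE GRADIENT STEP ON SOFT RECALL@1 LEARNS ORDER-$k$ FEATURES FROM $d^{k/2+\varepsilon}$ GAUSSIAN SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The one-step theory of Alignment and Local Elasticity explains transfer to unseen classes through the difference of the training class means. We study two classes that split a $d$-dimensional Gaussian and first differ in their $k$-th moments, $k\ge2$, along a hidden subspace of fixed dimension. Here one step on a classification loss needs about $d^k$ samples. We take the step on the soft Recall@1 of the training set instead, which is the classical neighbourhood components objective. The network has a smooth, bounded, odd activation and width as small as $d$.

At inverse temperature $\sqrt d$, we prove that the leading singular directions of the update contain the subspace carrying the order-$k$ difference once $n=d^{k/2+\varepsilon}$. This matches the exponent of the known low-degree lower bounds, and the step uses no knowledge of $k$. For unprocessed features, steps of vanishing relative size and a fixed gallery, we prove a sharp transition for Recall@1 on unseen Gaussian classes. At inverse temperature $d^\tau$, $0<\tau\le1/2$, it occurs at $n=d^{\,k-\tau(k-1)}$. Below it, retrieval is at chance. Above it, retrieval matches an oracle embedding, and Alignment and Local Elasticity are governed by one higher-order train-unseen similarity.

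## 1 INTRODUCTION

Learned features are often used on classes that were absent from training. The paper *Emergence of Alignment and Local Elasticity in Two-Layer Neural Networks*, cited below as [EALE], asks when such features are learned, how far they move, and what structure they acquire. After one step on a classification loss, it relates all three questions to $|\beta^\top\mu|$, where $\beta\propto X^\top y$ and $\mu$ is the mean of the unseen class. Its experiments connect this quantity to Recall@1.

This account needs the training classes to have different means. If they share their first $k-1$ moments, $\beta$ is sampling noise, and standard training is expensive. One large step needs about $d^k$ samples (Dandi et al., 2023). Online SGD needs about $d^{k-1}$, even for one hidden direction (Ben Arous et al., 2021). Purpose-built algorithms need about $d^{k/2}$, which is believed to be optimal in polynomial time (Damian et al., 2024; 2025).

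We show that this gap closes when the evaluation metric of [EALE] becomes the training objective. We keep its feature map, its initialization and its single full-batch step. Soft Recall@1 compares samples in pairs and is nonlinear in their similarity. The $k$-th power of the similarity detects order-$k$ structure, and the noise is averaged over $n^2$ pairs.

### 1.1 RELATED WORKS

**Features after one step.** Ba et al. (2022), Dandi et al. (2023) and Moniri et al. (2024) describe the spikes created by one step on a pointwise loss. [EALE] and Yoo et al. (2025) apply this description to unseen classes. They analyze average inner products and study Recall@1 experimentally. We determine the limit of Recall@1 itself, for classes that their similarity cannot distinguish.

**Sample complexity of gradient methods.** Reusing data can act as a transformation of the labels (Lee et al., 2024), but no such transformation lowers $k$ for binary labels. The full-batch guarantees of Zhang et al. (2025) and Kovačević et al. (2026) concern exponent at most two. For single-index models, $d^{k/2}$ has been reached by smoothing the loss over the weights (Damian et al., 2023), and by designed gradient oracles with weight perturbation (Chen et al., 2026). Zhu et al. (2026) recover degree-$p$ structure from a kernel predictor with $d^{p+\delta}$ samples.

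The closest work is Damian, Lee and Bruna (2025). They attain $d^{k/2}$ for multi-index models with a spectral estimator built as a U-statistic of Hermite tensors. The use of pairs at this rate is theirs. We show that the plain gradient of an existing objective, taken through a nonlinear network, achieves the same exponent for the first subspace that they recover.

**Metric learning.** The objective comes from Goldberger et al. (2004) and was applied to networks by Salakhutdinov and Hinton (2007). We use its inner-product form. Classification losses are often competitive with pair-based losses in practice (Zhai and Wu, 2019). Our results give a setting in which their one-step sample sizes differ polynomially.

### 1.2 OVERVIEW

Let $F_0$ and $F_1$ be the features before and after the step. An unseen class is $\mathcal N(\mu,I_d)$. We use the scores of [EALE], conditionally on the trained network. The second goes back to He and Su (2020).

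**Definition 1.1** (Alignment and Elasticity). For independent $x,x'\sim\mathcal N(\mu,I_d)$,
$$\mathrm{Align}(\mu)=\mathbb E[F_1(x)^\top F_1(x')],\qquad \mathrm{Elast}(\mu)=\mathbb E|F_1(x)-F_0(x)|^2 .$$

**Theorem 1.2** (Informal version of Theorems 3.2, 4.1 and 4.2). *In the setting of Section 2, take inverse temperature $\sqrt d$ and $n=d^\kappa$ with $\kappa<k$.*

1. *If $\kappa>k/2$, the leading singular directions of the update contain the order-$k$ subspace.*
2. *If $\kappa<(k+1)/2$, the noise direction $X^\top y$ dominates the unprocessed features, and their Recall@1 is at chance.*
3. *If $\kappa>(k+1)/2$, the unprocessed features retrieve like an oracle, and both scores increase with the same train-unseen similarity.*

## 2 PROBLEM STATEMENTS

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The largest column norm is $\|\cdot\|_{\rm col}$, and $\odot$ is the entrywise product. The relation $A\lessapprox h$ means $A\le d^{o(1)}h$. Constants $c,C>0$ do not depend on $d$, and $\xi\sim\mathcal N(0,1)$. All limits are as $d\to\infty$.

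**Hermite Polynomials.** For $z\sim\mathcal N(0,I_r)$, let $\mathrm{He}_m(z)$ be the $m$-th Hermite tensor. A square-integrable $g$ equals $\sum_m g_m$, where $g_m=\langle\hat g_m,\mathrm{He}_m\rangle/m!$ and $\hat g_m=\mathbb E[g\,\mathrm{He}_m]$.

### 2.1 PROBLEM SETTINGS

**Training Data.** We observe $n$ independent copies of $(x,y)$ with
$$x\sim\mathcal N(0,I_d),\qquad y\in\{\pm1\},\qquad \mathbb E[y\mid x]=g(z),\qquad z=U^\top x .$$
The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns $u_1,\dots,u_r$. Both $r$ and $g$ are fixed. We assume $g_0=\dots=g_{k-1}=0$ and $g_k\ne0$, where $k\ge2$. Define
$$B=U\,\mathbb E[\nabla g_k\nabla g_k^\top]\,U^\top,\qquad \bar B=B/\|B\|_F .$$
The **order-$k$ subspace** is $\mathcal U=\operatorname{range}B$, of dimension $r_*$. The **train-unseen similarity** of a class with mean $\mu$ is $|\bar B\mu|$. We also put $\beta=\frac1n\sum_i y_ix_i$ and $\bar\beta=\beta/|\beta|$.

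**Evaluation Data.** There are $M$ unseen classes $\mathcal N(\mu_m,I_d)$. Their means are deterministic, $|\mu_m|\le L$, and $U^\top\mu_m$ does not depend on $d$. The gallery has $J$ independent points from each class, and the query is an independent point from a uniformly chosen class. The numbers $M,J,L$ are fixed. **Recall@1** is the probability that the gallery point most similar to the query is in the query's class. Chance is $1/M$.

**Network Structure.** The feature map is $F_W(x)=\sigma(W^\top x)$ with $W\in\mathbb R^{d\times N}$. The columns $w_a$ of $W_0$ are independent and uniform on the unit sphere.

**Optimization Problem.** Let $s(x,x')=\frac\gamma N F_W(x)^\top F_W(x')$, where $\gamma$ is the inverse temperature. The soft Recall@1 of the training set is
$$R(W)=\frac1n\sum_i\sum_{j\ne i}p_{ij}\mathbf 1_{y_i=y_j},\qquad p_{ij}=\frac{e^{s(x_i,x_j)}}{\sum_{l\ne i}e^{s(x_i,x_l)}} .$$
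We take one ascent step, which moves the neurons by $\lambda$ in root mean square:
$$G=\frac{2\sqrt N}{\gamma}\nabla R(W_0),\qquad \Delta=\lambda\sqrt N\,\frac G{\|G\|_F},\qquad W_1=W_0+\Delta .$$

The following assumptions hold throughout.

**Assumption 2.1** (Activation). *The function $\sigma$ is odd and smooth, it and each of its derivatives are bounded, and $c_1=\mathbb E\sigma'(\xi)\neq0$. An example is $\tanh$.*

**Assumption 2.2** (Scaling). *For fixed $\kappa\in(1,k)$, $\tau\in[0,\frac12]$ and $b\in(0,\frac14)$,*
$$n=\lfloor d^\kappa\rfloor,\qquad \gamma=d^\tau,\qquad \lambda=d^{-b},\qquad d\le N\le d^{C}.$$

## 3 ANALYSIS OF FEATURES TRAINED ON SOFT RECALL@1

### 3.1 LOW-RANK APPROXIMATION OF THE FIRST GRADIENT

Set
$$G_{\rm sig}=2c_1^{2k}\Big(\frac\gamma d\Big)^{k-1}\frac{BW_0}{\sqrt N},\qquad S=\gamma^{k-1}d^{1/2-k}.$$

**Theorem 3.1** (Gradient decomposition). *We can write*
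$$G=G_{\rm sig}+\beta v^\top+E_1+E_2$$
*so that the following hold with probability $1-o(1)$.*

1. *$G_{\rm sig}$ has column space $\mathcal U$, and its nonzero singular values are of order $S$.*
2. *$|\beta|^2\asymp d/n$, $|v|^2\asymp1/n$, and $\max_a|v_a|\lessapprox(nN)^{-1/2}$.*
3. *The errors satisfy*
$$\|E_1\|_F\lessapprox\frac S\gamma+\frac{d^{(1-k)/2}}{\sqrt n},\qquad \|E_2\|\lessapprox\frac1n,\qquad \|E_2\|_{\rm col}\lessapprox\frac{\sqrt d}{n\sqrt N}.$$

The proof is in Appendices C and D. There are three scales: the signal $S$, a noise spike $\sqrt d/n$ in the direction studied by [EALE], and a noise bulk $1/n$. At $\gamma=\sqrt d$ we have $S=d^{-k/2}$, which leads to our main result.

**Theorem 3.2** (Recovery at exponent $k/2$). *Let $\tau=1/2$ and $\kappa>k/2$. The following limits hold in probability.*

1. *If $P$ projects onto the top $r_*+1$ left singular vectors of $\Delta$, then $\|(I-P)P_{\mathcal U}\|\to0$.*
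2. *If $\hat P$ projects onto the top $r_*$ left singular vectors of $(I-\bar\beta\bar\beta^\top)\Delta$, then $\|\hat P-P_{\mathcal U}\|_F\to0$. Consequently, the Euclidean Recall@1 of $x\mapsto\hat Px$ converges to that of $x\mapsto P_{\mathcal U}x$.*

*If $b<\kappa-k/2$, both statements also hold with $W_1$ in place of $\Delta$.*

The proof is in Appendix E.

**Note 3.3** (Optimality). For binary labels, $k$ is the generative exponent. The low-degree lower bounds of Damian et al. (2024; 2025) therefore apply below $d^{k/2}$. They are the standard evidence that no polynomial-time method improves this exponent.

### 3.2 FEATURES AFTER ONE STEP

The ratio of the signal to the noise spike is $nS/\sqrt d\asymp d^{\kappa-\kappa_*}$, where
$$\kappa_*=k-\tau(k-1).$$

**Lemma 3.4** (Trained kernel). *Put $Q=\bar B^2$ if $\kappa>\kappa_*$, and $Q=\bar\beta\bar\beta^\top$ if $\kappa<\kappa_*$. With probability $1-o(1)$ there is $\lambda_*\in[d^{-o(1)}\lambda,\,C\lambda]$ such that*
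$$\frac{F_1(x)^\top F_1(x')}{c_1^2\lambda_*^2N}-x^\top Qx'\to0\quad\text{in }L^2 .$$
*Here $x\sim\mathcal N(\mu,I)$ and $x'\sim\mathcal N(\mu',I)$ are independent, and the limit is uniform over $|\mu|,|\mu'|\le L$. If $\kappa>\kappa_*$, then $\lambda_*/\lambda\to1$.*

The proof is in Appendix F.

## 4 EMERGENCE OF ALIGNMENT, LOCAL ELASTICITY AND RETRIEVAL

**Theorem 4.1** (Alignment and Local Elasticity). *If $\kappa>\kappa_*$, then in probability, uniformly over $|\mu|\le L$,*
$$\frac{\mathrm{Align}(\mu)}{\lambda^2N}=c_1^2\,|\bar B\mu|^2+o(1),\qquad \frac{\mathrm{Elast}(\mu)}{\lambda^2N}=\mathbb E[\sigma'(\xi)^2]\,\big(1+|\bar B\mu|^2\big)+o(1).$$
*If $\kappa<\kappa_*$, then $\mathrm{Align}(\mu_m)/(\lambda^2N)\to0$ in probability for every unseen class.*

**Theorem 4.2** (Sharp transition of Recall@1). *Rank the gallery by the cosine similarity or the inner product of the features $F_1$. Then Recall@1 converges in probability*

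- *to $1/M$, if $\kappa<\kappa_*$;*
- *to the Recall@1 of the oracle score $(Bx)^\top(Bx')$, if $\kappa>\kappa_*$.*

*Proof.* Both theorems are proved in Appendix G. □

**Note 4.3** (The role of locality). To first order in $\gamma$, the objective is within-class minus between-class Alignment, up to centering the labels. At $\gamma=1$ the weights $p_{ij}$ are nearly uniform, and Theorem 4.2 gives chance retrieval for every $\kappa<k$. At $\gamma=\sqrt d$, nearer samples receive more weight by constant factors, and the threshold falls to $(k+1)/2$.

**Note 4.4** (The role of the activation). The signal depends on $\sigma$ only through $c_1$. The order-$k$ nonlinearity is supplied by the objective. The results hold even when the $k$-th Hermite coefficient of $\sigma$ vanishes, as it does for all even $k$.

## 5 AN EXAMPLE

Let $y=\prod_{\alpha\le k}\operatorname{sign}(u_\alpha^\top x)$. Then $g_k=(2/\pi)^{k/2}z_1\cdots z_k$ and $B=(2/\pi)^kUU^\top$, so the whole hidden subspace is recovered.

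Take the $2^k$ unseen classes with means $tUe$, $e\in\{\pm1\}^k$. The oracle Recall@1 tends to $1$ as $t\to\infty$. One binary task therefore yields features that separate $2^k$ classes, including classes whose means carry the same training label.

For $k=8$, the update reveals the subspace above $d^4$ samples, and the unprocessed features retrieve above $d^{4.5}$. At $\gamma=1$, they remain at chance for every exponent below $8$.

## 6 CONCLUSION

In this model, one gradient step on soft Recall@1 learns order-$k$ structure at the exponent conjectured to be optimal for efficient algorithms. Alignment, similarity-dependent Elasticity and retrieval of unseen classes appear together once that structure outweighs the empirical mean difference. The temperature determines the sample size at which this happens.

## A LIMITATIONS AND FUTURE WORKS

We treat one step, Gaussian inputs, two balanced classes and a fixed gallery. Directions of $U$ that appear only above order $k$ are not covered. The exponent $k/2$ requires a singular value decomposition, while the unprocessed features need $(k+1)/2$. The chance result concerns the step sizes in Assumption 2.2. We do not analyze the critical exponents themselves or inverse temperatures above $\sqrt d$.

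## B TOOLS

In Appendices B–D, write $W=W_0$, $F=F_0$ and $\zeta_a=\sqrt d\,U^\top w_a$. Standard sub-Gaussian bounds (Vershynin, 2018, Theorems 3.4.6 and 4.6.1) give, with probability $1-o(1)$,
$$\|W\|^2\le\frac{CN}d,\qquad \max_a|\zeta_a|\le\log d,\qquad \Big\|\frac1N\sum_a\zeta_a\zeta_a^\top-I_r\Big\|\le\frac{\log d}{\sqrt d}.\tag{1}$$
We fix such a $W$. The last bound proves part 1 of Theorem 3.1.

Write $Y\prec h$ if $\|Y\|_{L^p}\le d^\varepsilon h$ for all fixed $p,\varepsilon$ and large $d$, uniformly in suppressed indices. This relation is preserved by products, conditional expectations and maxima of polynomially many variables. It implies $|Y|\lessapprox h$ with probability $1-o(1)$.

We use the Gaussian Poincaré inequality $\|f-\mathbb Ef\|_{L^p}\le C_p\||\nabla f|\|_{L^p}$. We also use that a sum of $n$ independent centered Hilbert-valued variables of norm $\prec h$ has norm $\prec\sqrt n\,h$.

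**Lemma B.1.** *Let $f$ be Lipschitz with $\mathbb Ef(\xi)=0$, and let $x\sim\mathcal N(\mu,I)$ with $|\mu|\le L$. For fixed $t\in\mathbb R^N$, the variable $t^\top f(W^\top x)$ has sub-Gaussian norm at most $C|t|\sqrt{N/d}$.*

*Proof.* It is $C\|W\||t|$-Lipschitz in $x$. Since $|w_a|=1$, its mean is at most $C|t||W^\top\mu|$ in absolute value. Apply Gaussian concentration and (1). □

For independent centered matrices $Y_i$ of dimensions polynomial in $d$, and $p\ge2$, the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, with symmetrization and dilation) gives
$$\Big\|\,\big\|\textstyle\sum_i Y_i\big\|\,\Big\|_{L^p}\le C_p\log d\,\Big(\big\|\textstyle\sum_i\mathbb EY_iY_i^\top\big\|^{1/2}+\big\|\textstyle\sum_i\mathbb EY_i^\top Y_i\big\|^{1/2}+\big\|\max_i\|Y_i\|\big\|_{L^p}\Big).\tag{2}$$

Call a random vector $q$ **spread** if $|q|\prec\sqrt d$ and $t^\top q\prec1$ for every fixed unit vector $t$. Multiplying by a scalar that is $\prec1$ preserves this property. Let $(q_i,q_i')$ be $n\ge d$ independent copies of a pair of spread vectors. Hölder's inequality bounds both variance matrices in (2) by $d^{o(1)}nd$. Hence
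$$\Big\|\sum_i\big(q_iq_i'^\top-\mathbb E\,q_iq_i'^\top\big)\Big\|\prec\sqrt{nd}.\tag{3}$$

**Lemma B.2** (Integration by parts). *There is a symmetric $k$-tensor field $T(z)$ with $\mathbb E|T|^2\le1$ and $\mathbb ET=\hat g_k/k!$ such that*
$$\mathbb E[g\psi]=\mathbb E\langle T,\nabla_z^k\psi\rangle$$
*for every smooth $\psi$ whose derivatives are square integrable.*

*Proof.* Take $T=\sum_{m\ge k}\hat g_m[\mathrm{He}_{m-k}(z)]/m!$, where the bracket denotes contraction. Gaussian integration by parts gives the identity for each $m$. Also,
$$\mathbb E|T|^2=\sum_{m\ge k}|\hat g_m|^2\frac{(m-k)!}{(m!)^2}\le\mathbb Eg^2\le1 .\qquad\square$$

## C THE POPULATION GRADIENT

Let $x,x',x''$ be independent standard Gaussian vectors. By Lemma B.1, for every fixed $x$ the variable $s(x,x')$ is centered, with sub-Gaussian norm at most $C\gamma/\sqrt d\le C$. Therefore
$$Z(x)=\mathbb E_{x'}e^{s(x,x')}\in[1,C],\qquad \rho(x,x')=\frac{e^{s(x,x')}}{Z(x)} .$$
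Both $\rho$ and $1/\rho$ have bounded moments of every order when either argument is fixed.

Define
$$\varphi(x,x')=\frac{\sigma'(W^\top x)\odot F(x')}{\sqrt N},\qquad \Gamma(x,x')=x\,\varphi(x,x')^\top+x'\varphi(x',x)^\top .$$
Then $\nabla_Ws=\gamma\Gamma/\sqrt N$, and the entries of $\varphi$ are $O(N^{-1/2})$. Put
$$\Lambda(x)=\mathbb E_{x''}[\rho(x,x'')\Gamma(x,x'')],\qquad H(x,x')=\rho(x,x')\big(\Gamma(x,x')-\Lambda(x)\big).$$

**Derivative bounds.** Let $\partial$ and $\partial'$ denote derivatives along columns of $U$, in $x$ and $x'$ respectively. Then
$$\partial^p\partial'^qs=\frac{\gamma}{N}\,d^{-(p+q)/2}\sum_a\sigma^{(p)}(w_a^\top x)\,\sigma^{(q)}(w_a^\top x')\,\pi(\zeta_a),$$
where $\pi$ is a monomial. If $p=0$ or $q=0$, one factor is the centered function $\sigma$, and Lemma B.1 gains $d^{-1/2}$. For $p,q\ge1$ this gives
$$\partial^p\log\rho\prec d^{-p/2},\qquad \partial'^q\log\rho\prec d^{-q/2},\qquad \partial^p\partial'^q\log\rho\prec\gamma\,d^{-(p+q)/2}.\tag{4}$$
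The first bound includes $\log Z$, which is handled by differentiating under the expectation and using $Z\ge1$. We call derivatives of the third kind *mixed*. Applying Lemma B.1 to $\sigma'-c_1$ in each argument, and then (1), gives
$$\partial_\alpha\partial'_{\alpha'}\log\rho=\frac\gamma d\Big(c_1^2\mathbf 1_{\alpha=\alpha'}+O_\prec(d^{-1/2})\Big).\tag{5}$$

**Lemma C.1.** *Let $H_1(x)=\mathbb E_{x'}[g(z')H]$ and $H_2(x')=\mathbb E_x[g(z)H]$. Then*
$$\|H_1\|_F,\ \|H_2\|_F\prec d^{(1-k)/2},\qquad \mathbb E_{x'}[g(z')\rho]\prec d^{-k/2}.$$

*Proof.* A $p$-fold derivative of $\varphi$ has norm $\prec d^{-p/2}$. Since $|x|\prec\sqrt d$ and $|\partial x|=1$, a $p$-fold derivative of $\Gamma$ has Frobenius norm $\prec d^{(1-p)/2}$. By (4), the same holds for $\Lambda$, and for $H$ when all derivatives are in one variable. Apply Lemma B.2 and Cauchy–Schwarz. The last claim follows in the same way from (4). □

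**Proposition C.2.** $\big\|\mathbb E[yy'H(x,x')]-G_{\rm sig}\big\|_F\lessapprox S/\gamma$.

*Proof.* Fix $A$ with $\|A\|_F=1$, and let $\ell(x,x')=x^\top A\varphi(x,x')$. Then $\langle A,\mathbb E[yy'H]\rangle=\mathbb E[g(z)g(z')\Psi]$, where
$$\Psi=\rho(x,x')\big[\ell(x,x')+\ell(x',x)\big]-\rho(x,x')\rho(x,x'')\big[\ell(x,x'')+\ell(x'',x)\big].$$
Applying Lemma B.2 in $z$ and in $z'$ turns this into
$$\sum_{I,I'\in[r]^k}\mathbb E\big[T_I(z)\,T_{I'}(z')\,\partial_I\partial'_{I'}\Psi\big].\tag{6}$$
Expand $\partial_I\partial'_{I'}\Psi$ by the product and chain rules. There are boundedly many terms, and by Cauchy–Schwarz each contributes at most its $L^2$ norm. Attach three numbers to a term:

- $m$ is its number of mixed derivatives of $\log\rho(x,x')$;
- $e=1$ if the vector to the left of $A$ in $\ell$ is differentiated, and $e=0$ otherwise;
- $f=1$ if the factor $F$ inside $\varphi$ is not differentiated, and $f=0$ otherwise.

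Each of the $2k$ derivatives contributes $d^{-1/2}$, except one that hits the left vector. This uses $|A^\top x|\prec1$ and $|A^\top u_\alpha|\le1$. Each mixed derivative contributes an extra $\gamma$. If $f=1$, Lemma B.1 in the second argument of $\ell$ gains a further $d^{-1/2}$. So the term is
$$\prec d^{-k}\,\gamma^m\,d^{(e-f)/2}.$$

A mixed derivative uses at least one $\partial$ and one $\partial'$. Hence $m\le k-e$ and $m\le k-1+f$. The cases are:

| $(e,f)$ | range of $m$ | bound |
|---|---|---|
| $(0,1)$ | $m\le k$ | $S\gamma/d$ |
| $(0,0)$ or $(1,1)$ | $m\le k-1$ | $S/\sqrt d$ |
| $(1,0)$ | $m\le k-2$ | $S/\gamma$ |
| $(1,0)$ | $m=k-1$ | $S$ |

Since $\gamma^2\le d$, the first three rows are at most $S/\gamma$. The last row requires both arguments of $\ell$ to be differentiated, so it does not involve $x''$.

Consider its terms coming from $\ell(x,x')$. All derivatives are accounted for, so each term is the product of $\rho$, of $k-1$ factors of the form (5), and of
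$$u_\alpha^\top A\,\partial'_{\alpha'}\varphi=\frac{u_\alpha^\top A\big(\sigma'(W^\top x)\odot\sigma'(W^\top x')\odot W^\top u_{\alpha'}\big)}{\sqrt N}=c_1^2\,\frac{\langle A,u_\alpha u_{\alpha'}^\top W\rangle}{\sqrt N}+O_\prec(d^{-1}).$$
The last step applies Lemma B.1 twice. Its leading term is $O(d^{-1/2})$.

By (4) and the Poincaré inequality, $\rho$ is within $O_\prec(d^{-1/2})$ of its average over $(z,z')$. That average is independent of $(z,z')$ and has mean one. Thus
$$\mathbb E[T_I(z)T_{I'}(z')\rho]=\mathbb ET_I\,\mathbb ET_{I'}+O(d^{-1/2+o(1)}).$$

There are $k^2(k-1)!$ ways to choose the two derivatives acting on $\ell$ and to match the rest. Moreover,
$$k^2(k-1)!\sum_{K\in[r]^{k-1}}\mathbb ET_{\alpha K}\,\mathbb ET_{\alpha'K}=\frac{1}{(k-1)!}\sum_K(\hat g_k)_{\alpha K}(\hat g_k)_{\alpha'K}=u_\alpha^\top Bu_{\alpha'} .$$
These terms therefore contribute $\frac12\langle A,G_{\rm sig}\rangle$ to (6), with error $\lessapprox S/\sqrt d$. The terms from $\ell(x',x)$ contribute the same. All bounds are uniform in $A$. □

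## D FLUCTUATIONS AND PROOF OF THEOREM 3.1

### D.1 REMOVING THE SOFTMAX NORMALIZATION

Let $\mathrm{Av}_j$ be the average over $j\ne i$, and abbreviate $\rho_{ij}=\rho(x_i,x_j)$, and similarly $H_{ij}$ and $\Gamma_{ij}$. Put
$$Z_i=\mathrm{Av}_j\rho_{ij},\qquad m_i=Z_i^{-1}\mathrm{Av}_j\,y_j\rho_{ij},\qquad P_i=\mathrm{Av}_j\,y_jH_{ij},\qquad Q_i=\mathrm{Av}_jH_{ij}.$$
Then $R=\frac12+\frac1{2n}\sum_iy_im_i$. Because $\sum_jp_{ij}(y_j-m_i)=0$, we may subtract $\Lambda(x_i)$ from $\Gamma_{ij}$ in the gradient:
$$G=\frac1n\sum_iy_i\sum_{j\ne i}p_{ij}(y_j-m_i)\Gamma_{ij}=\frac1n\sum_i\frac{y_i}{Z_i}(P_i-m_iQ_i).$$

We have $Z_i-1\prec n^{-1/2}$ and $Z_i^{-1}\le\mathrm{Av}_j\rho_{ij}^{-1}\prec1$. Lemma C.1 and $n\le d^k$ give $m_i\prec n^{-1/2}$. Hence
$$G=\mathbf U+\frac1n\sum_i(\delta_iP_i+\delta_i'Q_i),\qquad \mathbf U=\frac1{n(n-1)}\sum_{i\ne j}y_iy_jH_{ij},\tag{7}$$
with $\delta_i,\delta_i'\prec n^{-1/2}$.

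Given $x_i$, the means of $P_i$ and $Q_i$ are $H_1(x_i)$ and $0$. Their contribution to the remainder in (7) has Frobenius norm $\prec d^{(1-k)/2}n^{-1/2}$, and we put it in $E_1$.

The columns of $H$ are $\prec\sqrt{d/N}$. So the centered parts of $P_i$ and $Q_i$ contribute columns $\prec\sqrt d/(n\sqrt N)$. To bound their operator norm, write
$$H=x\,\big(\rho\varphi(x,x')\big)^\top+c_1\rho\,x'\frac{F(x)^\top}{\sqrt N}+\rho\,x'\tilde\varphi^\top-\rho\Lambda(x),\qquad \tilde\varphi=\frac{(\sigma'(W^\top x')-c_1)\odot F(x)}{\sqrt N}.$$
For fixed $x$, the vectors $\rho x'$ and $\sqrt d\,\tilde\varphi$ are spread. Testing $\Lambda$ against a matrix of unit Frobenius norm and using Lemma B.1 gives
$$\|\Lambda(x)\|_F\le C\big(1+|x|/\sqrt d\big)\prec1 .\tag{8}$$
By (3), each centered part therefore has the form $x_ih_i^\top+h_i'F(x_i)^\top/\sqrt N+M_i$, with
$$|h_i|\prec n^{-1/2},\qquad |h_i'|\prec\sqrt{d/n},\qquad \|M_i\|\prec n^{-1/2}.$$

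Let $X$ and $F(X)$ have rows $x_i$ and $F(x_i)$. Since $x$ and $\sqrt{d/N}F(x)$ are spread, (3) also gives $\|X\|\prec\sqrt n$ and $\|F(X)\|/\sqrt N\prec\sqrt{n/d}$. Consequently,
$$\frac1n\Big\|\sum_i\delta_ix_ih_i^\top\Big\|\le\frac{\|X\|}n\Big(\sum_i\delta_i^2|h_i|^2\Big)^{1/2}\prec\frac1n,$$
$$\frac1n\Big\|\sum_i\delta_ih_i'\frac{F(x_i)^\top}{\sqrt N}\Big\|\le\frac{\|F(X)\|}{n\sqrt N}\Big(\sum_i\delta_i^2|h_i'|^2\Big)^{1/2}\prec\frac1n .$$
The $M_i$ contribute $\prec1/n$ by the triangle inequality. The same bounds hold with $\delta_i'$. All these terms go into $E_2$.

### D.2 HOEFFDING DECOMPOSITION

The statistic $\mathbf U$ is the sum of its mean, two averages of independent centered terms, and a completely degenerate part $\mathbf U_2[H]$. Proposition C.2 handles the mean. By Lemma C.1, the two averages have Frobenius norm $\prec d^{(1-k)/2}n^{-1/2}$. These errors complete $E_1$.

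The map $K\mapsto\mathbf U_2[K]$ is linear and is unchanged when the arguments of $K$ are swapped. Decoupling (de la Peña and Giné, 1999, Theorem 3.1.1), followed by symmetrization in each sample, gives for any matrix norm
$$\big\|\mathbf U_2[K]\big\|_{L^p}\le\frac C{n^2}\Big\|\sum_{i\ne j}\epsilon_i\epsilon_j'K(x_i,x_j')\Big\|_{L^p}.\tag{9}$$
Here $(x_j')$ is an independent sample, and the independent signs $\epsilon_i,\epsilon_j'$ absorb the labels. For a Hilbert norm, (9) and Khintchine's inequality show that $K\prec h$ implies $\mathbf U_2[K]\prec h/n$. Applied to single columns, this gives the required column bound for each kernel below. By (8), it also lets us put $\mathbf U_2[\rho\Lambda]$ in $E_2$.

After swapping arguments in its second summand, $\rho\Gamma$ becomes $x\,\chi(x,x')^\top$, where
$$\chi=\omega\,\varphi(x,x'),\qquad \omega=\rho(x,x')+\rho(x',x).$$
Split $\chi=\bar\chi(x')+\chi^\circ$ with $\bar\chi=\mathbb E_x\chi$.

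### D.3 THE BULK

We show that $\|\mathbf U_2[x\chi^{\circ\top}]\|\prec1/n$. The terms with $i=j$ missing from (9) have total Frobenius norm $\prec\sqrt{nd}\le n$. It thus suffices to prove
$$\Big\|\sum_i\epsilon_ix_iV(x_i)^\top\Big\|\prec n,\qquad V(x)=\sum_j\epsilon_j'\chi^\circ(x,x_j').\tag{10}$$

We have $\mathbb E_xV=0$ and $|V|\prec\sqrt n$. The Jacobian of $V$ is a signed sum of the matrices
$$\nabla_x\chi=\varphi\,(\nabla_x\omega)^\top+\omega\,\nabla_x\varphi .$$
Fix $x$. As a function of $x'$, the vector $\sqrt d\,\varphi$ is spread by Lemma B.1. So is $\sqrt d\,\nabla_xs$, because $\nabla_xs=(\gamma W/\sqrt N)\varphi$ and $\|\gamma W/\sqrt N\|\le C$. It follows that $\nabla\log Z=\mathbb E_{x'}[\rho\nabla_xs]$ has norm $\lessapprox d^{-1/2}$. Hence
$$\sqrt d\,\nabla_x\omega=\sqrt d\,\big(\omega\nabla_xs-\rho(x,x')\nabla\log Z\big)$$
is spread as well. Finally, $\|\nabla_x\varphi\|\le C\|W\|/\sqrt N\le Cd^{-1/2}$.

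Applying (3) to the first summand of $\nabla_x\chi$ and (2) to the second gives $\|\nabla V(x)\|\prec\sqrt{n/d}$, with moment bounds uniform in $x$. By the Poincaré inequality,
$$\sup_{|t|=1}\|t^\top V\|_{L^4(x)}\le C\,\big\|\,\|\nabla V\|\,\big\|_{L^4(x)}\prec\sqrt{n/d}.$$

Now condition on $(x_j',\epsilon_j')_j$ and apply (2) to the sum in (10). Cauchy–Schwarz gives
$$n\big\|\mathbb E_x|V|^2xx^\top\big\|\prec n^2,\qquad n\big\|\mathbb E_x|x|^2VV^\top\big\|\prec n\cdot d\cdot\frac nd=n^2 .$$
The largest summand is $\prec\sqrt{nd}\le n$. This proves (10), and this term joins $E_2$.

### D.4 THE NOISE SPIKE

Let $b_j=y_j\bar\chi(x_j)-\mathbb E[y\bar\chi(x)]$ and $v=\frac1{n-1}\sum_jb_j$. Since $\mathbb E[yx]=0$,
$$\mathbf U_2[x\bar\chi(x')^\top]=\beta v^\top-\frac1{n(n-1)}\sum_iy_ix_ib_i^\top .$$
The entries of $b_i$ are $O(N^{-1/2})$. The last term therefore has operator norm at most $C\|X\|n^{-3/2}\prec1/n$ and columns $\prec\sqrt d/(n\sqrt N)$. It completes $E_2$. Also, $\max_a|v_a|\prec(nN)^{-1/2}$.

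Lemma B.1, applied to $\sigma'-c_1$, gives in Euclidean norm
$$\bar\chi(x')=c_1(\mathbb E_x\omega)\frac{F(x')}{\sqrt N}+O(d^{-1/2}),\qquad 1\le\mathbb E_x\omega\le C.$$
Hence $\mathbb E|\bar\chi|^2\asymp1$ and $\|\mathbb E\bar\chi\bar\chi^\top\|\le C/d$. In particular $|\mathbb E[y\bar\chi]|^2\le C/d$, so
$$\mathbb E|b_j|^2\asymp1,\qquad \|\mathbb Eb_jb_j^\top\|\le C/d.\tag{11}$$
The variance of $n^{-1}|\sum_jb_j|^2$ is thus $O(1/n+1/d)$. So $|v|^2\asymp1/n$ with probability $1-o(1)$.

The same second-moment calculation for $y_jx_j/\sqrt d$ gives $n|\beta|^2/d\to1$. This proves Theorem 3.1. □

Since $\mathbb E\beta\beta^\top=I/n$, we also obtain, for any deterministic bounded vector $\mu$,
$$\bar\beta^\top\mu\to0\quad\text{in probability.}\tag{12}$$

## E PROOF OF THEOREM 3.2

Here $S=d^{-k/2}$. Theorem 3.1 gives $G=G_{\rm sig}+\beta v^\top+E$, where
$$\|E\|\lessapprox S\big(d^{-1/2}+\sqrt{d/n}+d^{k/2}/n\big).$$
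Thus $\|E\|=o(S)$. The update $\Delta$ is a multiple of $G$.

The matrix $W_1$ is a multiple of $G+\|G\|_FW_0/(\lambda\sqrt N)$. The added term has operator norm $\lessapprox(S+\sqrt d/n)\,d^{b-1/2}$. This is $o(S)$ when $b<\kappa-k/2$, and it can then be absorbed in $E$. So it suffices to treat $G$.

**Part 1.** Let $\Pi$ project onto $v^\perp$. By (11), the projection of $v/|v|$ onto the row space of $G_{\rm sig}$ tends to zero. So $G_{\rm sig}\Pi$ has column space $\mathcal U$ and $r_*$ singular values of order $S$. Since $G-E$ has rank at most $r_*+1$, we have $\|(I-P)G\|\le\|E\|$. Multiplying by $\Pi$ gives
$$\|(I-P)G_{\rm sig}\Pi\|\le2\|E\|=o(S),$$
which proves the claim.

**Part 2.** By (12), $|P_{\mathcal U}\bar\beta|\to0$. Hence $(I-\bar\beta\bar\beta^\top)G=G_{\rm sig}+o(S)$ in operator norm, and Wedin's theorem gives $\|\hat P-P_{\mathcal U}\|_F\to0$. The finitely many query-gallery distances then converge jointly. Their limits have no ties almost surely, so Recall@1 converges. □

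## F PROOF OF LEMMA 3.4

Let $G_*$ be $G_{\rm sig}$ if $\kappa>\kappa_*$, and $\beta v^\top$ otherwise. Add the other spike to $E_1$. Two observations control the errors:

- $\kappa<k$ makes $d^{(1-k)/2}n^{-1/2}$ polynomially smaller than $\sqrt d/n$;
- $\kappa>\kappa_*$ forces $\tau>0$.

Work on the event of Theorem 3.1, and put $\lambda_*=\lambda\|G_*\|_F/\|G\|_F$. Since $G_*$ has bounded rank and $\|G-G_*\|=o(\|G_*\|)$, we have $\lambda_*\le C\lambda$. The column bound on $E_2$ gives $\|E_2\|_F\lessapprox\sqrt d/n$. Hence $\lambda_*\ge d^{-o(1)}\lambda$, and $\lambda_*/\lambda\to1$ when $\kappa>\kappa_*$.

After rescaling, $\Delta=\Delta_*+\Delta_1+\Delta_2$. For some $c\in(0,\frac12)$,
$$\|\Delta_*\|_F=\lambda_*\sqrt N,\qquad \|\Delta_1\|_F+\|\Delta_2\|\le d^{-c}\lambda_*\sqrt N,\qquad \|\Delta_*\|_{\rm col}+\|\Delta_2\|_{\rm col}\lessapprox\lambda_* .$$
By (1), $\Delta_*\Delta_*^\top/(\lambda_*^2N)=Q+o(1)$ in Frobenius norm.

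From now on, only the unseen inputs are random. The Lipschitz bound for $\Delta_1$ and Taylor's theorem for the rest give
$$F_1(x)-F_0(x)=c_1\Delta_*^\top x+\Xi(x)+\mathcal R(x),\qquad |\mathcal R|\prec\lambda_*\sqrt N\,(d^{-c}+\lambda_*),\tag{13}$$
where
$$\Xi(x)=(\sigma'(W_0^\top x)-c_1)\odot\Delta_*^\top x+\sigma'(W_0^\top x)\odot\Delta_2^\top x .$$
The column bounds give $|\Xi|\prec\lambda_*\sqrt N$. We claim that for every fixed unit vector $t$,
$$t^\top\Xi(x)\prec d^{-c}\lambda_*\sqrt N.\tag{14}$$

*First summand.* Let $(o_l)$ be an orthonormal basis of the column space of $\Delta_*$, which has bounded dimension. Then
$$\Delta_*^\top x=\sum_l(o_l^\top x)\,\Delta_*^\top o_l .\tag{15}$$
Here $o_l^\top x\prec1$, and the entries of $\Delta_*^\top o_l$ are $\lessapprox\lambda_*$. Lemma B.1 gives the bound $\lambda_*\sqrt{N/d}$.

*Second summand.* The gradient of its inner product with $t$ has norm at most
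$$C\|W_0\|\max_a|(\Delta_2^\top x)_a|+C\|\Delta_2\|\prec d^{-c}\lambda_*\sqrt N .$$
The Poincaré inequality therefore controls its fluctuation. By Stein's identity, the mean of its $a$-th entry is
$$(\Delta_2^\top\mu)_a\,\mathbb E\sigma'(w_a^\top x)+(\Delta_2^\top w_a)_a\,\mathbb E\sigma''(w_a^\top x).$$
Since $\sigma''$ is odd, $|\mathbb E\sigma''(w_a^\top x)|\le C|w_a^\top\mu|$. So the mean vector has norm $\lessapprox\|\Delta_2\|+\lambda_*\sqrt{N/d}$. This proves (14).

Now expand $F_1(x)^\top F_1(x')$ using (13), conditioning on one input at a time. The terms containing $F_0$ are $\prec N/\sqrt d$, by Lemma B.1 and the boundedness of $\sigma$. The remaining terms containing $\Xi$ or $\mathcal R$ are $\prec\lambda_*^2N(d^{-c}+\lambda_*)$, by (13) and (14). Because $0<b<1/4$, both bounds are polynomially smaller than $\lambda_*^2N$. What is left is $c_1^2\,x^\top\Delta_*\Delta_*^\top x'$. □

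## G PROOFS OF THEOREMS 4.1 AND 4.2

**Alignment.** Taking expectations in Lemma 3.4 gives
$$\mathrm{Align}(\mu)=c_1^2\lambda_*^2N\big(\mu^\top Q\mu+o(1)\big).$$
For $\kappa>\kappa_*$ this is the claim. For $\kappa<\kappa_*$, use (12) and $\lambda_*\le C\lambda$.

**Elasticity.** Let $\kappa>\kappa_*$. Then $\|\Delta_2\|_F=o(\lambda\sqrt N)$, so (13) gives
$$F_1(x)-F_0(x)=\sigma'(W_0^\top x)\odot\Delta_*^\top x+o(\lambda\sqrt N)\quad\text{in }L^2 .$$
Expand the squared norm using (15), and apply Lemma B.1 to $\sigma'^2-\mathbb E\sigma'(\xi)^2$. This replaces each $\sigma'(w_a^\top x)^2$ by $\mathbb E\sigma'(\xi)^2$, with total error $\prec\lambda^2N/\sqrt d$. Finally,
$$\mathbb E|\Delta_*^\top x|^2=\|\Delta_*\|_F^2+|\Delta_*^\top\mu|^2=\lambda^2N\big(1+|\bar B\mu|^2+o(1)\big).$$

**Recall@1.** By (13) and Lemma B.1 applied to $\sigma^2-\mathbb E\sigma(\xi)^2$, we have $|F_1(x)|^2/N\to\mathbb E\sigma(\xi)^2>0$. So, up to a common positive factor, both the cosine and the inner-product scores equal $x^\top Qx'+o_{\mathbb P}(1)$, jointly over the finite gallery.

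If $\kappa>\kappa_*$, the limiting scores are proportional to $(Bx)^\top(Bx')$. Their joint law does not depend on $d$ and has no ties. Hence Recall@1 converges to the oracle value.

If $\kappa<\kappa_*$, the limiting scores are $(\bar\beta^\top x)(\bar\beta^\top x')$. By (12), the projections of the query and the gallery onto $\bar\beta$ converge to independent standard Gaussians, whatever their classes. In the limit every gallery point is equally likely to rank first, so Recall@1 tends to $1/M$. □
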